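# When Does a Dominating Starting Point Suffice for Parallel Hybrid Algorithms with *G*-Nonexpansive Mappings?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suantai, Kankam, Cholamjiak and Yajai proved that two parallel hybrid algorithms for $G$-nonexpansive mappings converge strongly if every iterate dominates the common fixed points. We ask whether it is enough to assume this of the starting point. We consider graphs with a convex edge set whose edge directions form a closed generating cone $K$. When the vertex set is the whole Hilbert space, each convergence theorem survives this weakening if and only if all $G$-nonexpansive mappings are nonexpansive. If $K$ does not contain its dual cone, more is true, on any closed convex vertex set with nonempty interior. For any admissible parameters fixed in advance, and any distribution of starting points in an explicit set that includes dominating points, a single mapping makes the algorithm break down or diverge to infinity with probability arbitrarily close to one. Finally, for every constant parameter in $(0,1)$ we give an order on the plane and two matrices for which the farthest-point algorithm fails from every dominating starting point other than the solution, while the S-iteration converges linearly.

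**Keywords:** hybrid projection method; parallel algorithm; $G$-nonexpansive mapping; domination; counterexample

**MSC:** 47H09; 47J26; 65K05

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Throughout, $G$ is a directed graph on $C$ whose edge set $E(G)\subseteq C\times C$ is convex and contains every loop $(s,s)$. A point $s$ *dominates* $p$ if $(s,p)\in E(G)$. A mapping $\Theta:C\to C$ is *$G$-nonexpansive* if
$$(s,t)\in E(G)\ \Longrightarrow\ (\Theta s,\Theta t)\in E(G)\ \text{ and }\ \|\Theta s-\Theta t\|\le\|s-t\|.$$
Its fixed point set is denoted by $F(\Theta)$.

Such a mapping is controlled only along edges, so convergence proofs need edges between the iterates and a solution. For some methods these edges come from the starting point. An example is the modified S-iteration of Suparatulatorn et al. [2]:
$$u_n=(1-\beta_n)s_n+\beta_n\Theta_1s_n,\qquad s_{n+1}=(1-\alpha_n)\Theta_1s_n+\alpha_n\Theta_2u_n,\qquad \alpha_n,\beta_n\in[0,1].$$
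If $s_1$ dominates a common fixed point, then so does every $s_n$, because $E(G)$ is convex. The same holds for the three-step methods of Sridarat et al. [3] and Yambangwai et al. [4].

Hybrid methods add a projection in order to obtain strong convergence. They go back to Haugazeau [5], Bauschke and Combettes [6], and Nakajo and Takahashi [7]. Anh and Hieu [8] gave a parallel version. In 2022, Suantai et al. [1] proposed the following two algorithms for $G$-nonexpansive mappings $\Theta_1,\dots,\Theta_N$. They are Algorithms 6 and 7 in [1].

**Algorithm 1.** Take $s_1\in C$, $Q_0=C$ and $\alpha_n^i\in[0,1]$. For $n=1,2,\dots$:

(STEP 1) Among the points $(1-\alpha_n^i)s_n+\alpha_n^i\Theta_is_n$, $1\le i\le N$, let $t_n$ be one farthest from $s_n$.

(STEP 2) Form
$$C_n=\{v\in C:\|t_n-v\|\le\|s_n-v\|\},\qquad Q_n=\{v\in Q_{n-1}:\langle s_1-s_n,s_n-v\rangle\ge0\}.$$

(STEP 3) Put $s_{n+1}=P_{C_n\cap Q_n}(s_1)$.

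**Algorithm 2.** Take $\alpha_n^0,\dots,\alpha_n^N\ge0$ with sum $1$, and replace STEP 1 by
$$t_n=\alpha_n^0s_n+\sum_{i=1}^N\alpha_n^i\Theta_is_n .$$

Both convergence theorems in [1] assume that the *whole sequence* dominates the common fixed points. Hypotheses of this kind also occur in [9,10]. They concern the output of the algorithm, and one would prefer a hypothesis on $s_1$ alone. We know of no published result that decides when this is possible. The closest negative results are those of Pang [11], who showed that Haugazeau's method can converge slowly. In his examples every cut contains the solution, and convergence itself is not in question.

In this work we decide the question for graphs on $H$ whose cone $K$ of edge directions is closed and generating. The theorems of [1] can be improved in this way exactly when every $G$-nonexpansive mapping is nonexpansive, so that they reduce to the classical case (Theorem 2). If $K$ does not contain its dual cone, one mapping suffices for failure, and neither a choice of parameters made in advance nor a random choice helps (Theorem 1).

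For linear mappings on ordered spaces, the property in Theorem 2 says that operator norms are *positively attained*. This was studied by Batty and Robinson [12] and Messerschmidt [13]. The mapping in Theorem 1 is a nonlinear perturbation of the rank-one operators used there; see [13, Theorem 4.6].

## 2. Main Results

The conditions used in [1] are the following.

- **(C1)** Each $\Theta_i:C\to C$ is $G$-nonexpansive.
- **(C2)** $F:=\bigcap_iF(\Theta_i)\ne\emptyset$.
- **(C3)** $F$ is closed, and $F(\Theta_i)\times F(\Theta_i)\subseteq E(G)$ for each $i$.
- **(C4)** Every $s_n$ dominates every $p\in F$, and $(s_{n_k},w)\in E(G)$ whenever $s_{n_k}\rightharpoonup w$.
- **(C5)** For Algorithm 1, $\liminf_n\alpha_n^i(1-\alpha_n^i)>0$ for each $i$.
- **(C6)** For Algorithm 2, $\liminf_n\alpha_n^0\alpha_n^i>0$ for each $i\geq 1$.

Parameters satisfying (C5) or (C6), as appropriate, are called *admissible*. The proposed replacement for (C4) is:

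- **(C4′)** $s_1$ dominates every $p\in F$.

Define the *edge cone* and its dual by
$$K=\{\lambda(s-t):\lambda\ge0,\ (s,t)\in E(G)\},\qquad K^*=\{f\in H:\langle f,k\rangle\ge0\ \text{for all }k\in K\}.$$
Both are convex cones. From now on we assume:

- **(K)** $C$ has nonempty interior, $K$ is closed, and $K-K=H$.

The basic example is the *order graph* of a closed convex generating cone $K$, for which $C=H$ and $E(G)=\{(s,t):s-t\in K\}$. Transitivity of $G$ is not required in general.

We say that an algorithm **fails** if some $C_n\cap Q_n$ is empty or $\|s_n\|\to\infty$. In that case the second half of (C4) holds vacuously, so retaining it would not affect any counterexample below.

The first lemma is a form of the well-known alternative for Haugazeau's method; compare [6].

**Lemma 1.** *In both algorithms, $s_n=P_{Q_n}(s_1)$ and*
$$\|s_1-s_n\|^2+\|s_n-v\|^2\le\|s_1-v\|^2\qquad(v\in Q_n).\tag{1}$$
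*Suppose that the $\Theta_i$ are continuous, the parameters are admissible, and the algorithm does not fail. Then $s_n\to w$, where $w\in\bigcap_nQ_n$ and $w=\sum_i\omega_i\Theta_iw$ for some positive weights $\omega_i$ with sum $1$.*

**Proof.** We have $s_n\in Q_n$, and the first assertions follow from the inequality defining $Q_n$. Apply (1) with $v=s_m$, $m\ge n$. It shows that $\|s_n-s_1\|$ is nondecreasing and that $\{s_n\}$ is Cauchy unless $\|s_n\|\to\infty$. The limit $w$ lies in every $Q_n$.

Since $s_{n+1}\in C_n$, we have $\|t_n-s_n\|\le2\|s_{n+1}-s_n\|\to0$. For Algorithm 1 this gives $\Theta_iw=w$ for all $i$. For Algorithm 2, pass to a subsequence on which $\alpha_n^i\to\alpha^i>0$. Then $\sum_{i\ge1}\alpha^i(\Theta_iw-w)=0$. □

By Andô's theorem ([14]; see also [13, Proposition 3.3]), for a closed convex generating cone the formula
$$\|z\|_K=\inf\{\|a\|+\|b\|:\ z=a-b,\ a,b\in K\}$$
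defines an equivalent norm on $H$.

**Lemma 2.**

*(i) If $0\in\operatorname{int}C$ and $u\in K$, there is $\delta>0$ such that $(\tau u,\tau'u)\in E(G)$ for $0\le\tau'\le\tau\le\delta$.*

*(ii) Let $C=H$ and let $T$ be $G$-nonexpansive. If $x-y=a-b$ with $a,b\in K$, then $Tx-Ty=a'-b'$ with $a',b'\in K$, $\|a'\|\le\|a\|$ and $\|b'\|\le\|b\|$. In particular, $T$ is nonexpansive for $\|\cdot\|_K$ and is Lipschitz continuous.*

**Proof.** Write $u=\lambda(x_0-y_0)$ with $(x_0,y_0)\in E(G)$. If $\tau\geq0$ and $\mu=\lambda\tau<1$, then
$$(y+\tau u,y)=\mu(x_0,y_0)+(1-\mu)(v,v),\qquad v=\frac{y-\mu y_0}{1-\mu}.$$
This is an edge whenever $v\in C$. Taking $y$ and $\tau$ small proves (i).

If $C=H$, the same formula divides the segment from $y+u$ to $y$ into finitely many edges. Summing along them gives $T(y+u)-Ty\in K$ and $\|T(y+u)-Ty\|\le\|u\|$. For (ii), put $w=y+a=x+b$, $a'=Tw-Ty$ and $b'=Tw-Tx$. □

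**Theorem 1.** *Assume (K) and $K^*\not\subseteq K$, and let $p\in\operatorname{int}C$. There is a relatively open set $U\subseteq C$, containing points that dominate $p$, with the following property.*

*Fix $N\ge1$ and either algorithm. Let the starting point $s_1\in U$ and the admissible parameter sequences be drawn in advance from any joint probability distribution, possibly a point mass. Then for every $\eta>0$ there is a continuous $G$-nonexpansive mapping $\Theta$ with $F(\Theta)=\{p\}$ such that, for $\Theta_1=\dots=\Theta_N=\Theta$, the algorithm fails outside an event of probability less than $\eta$.*

*For an order graph, $U$ can be taken to contain $p+\operatorname{int}K$.*

**Proof.** Translate so that $p=0$. Choose $f\in K^*\setminus K$, and put $u=P_Kf$ and $g=u-f$. Then $g\in K^*\setminus\{0\}$ and $g\perp u$. Also $u\neq0$, since otherwise $\pm f\in K^*$ and $K-K=H$ would force $f=0$. Rescale $f$ so that $\|u\|=1$. Then $\langle f,u\rangle=1$.

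Take $\delta$ for $u$ from Lemma 2(i), with $\delta=\infty$ for an order graph. Set
$$U=\{s\in C:\ 0<\langle f,s\rangle<\delta,\ \langle g,s\rangle>0\}.$$
Since $K-K=H$, some $k\in K$ has $\langle g,k\rangle>0$. Small positive multiples of $k+u$ lie in $U$ and dominate $0$. For an order graph, $U\supseteq\operatorname{int}K$.

Let $\pi(\tau)=\min\{\max\{\tau,0\},\delta\}$. For $0<\varepsilon<1$ define
$$\psi(\tau)=\min\{\varepsilon^5,\max\{\varepsilon^3-\tau,0\}\},\qquad \Theta s=\pi\big(\langle f,s\rangle-\psi(\langle g,s\rangle)\big)\,u .$$
The rest of the argument consists of four claims.

**Claim 1:** *$\Theta$ is $G$-nonexpansive and $F(\Theta)=\{0\}$.*

The function $\psi$ is nonincreasing and $1$-Lipschitz. Hence, when $s$ is increased by $k\in K$, the argument of $\pi$ increases by an amount between $0$ and
$$\langle f+g,k\rangle=\langle u,k\rangle\le\|k\|.$$
By the choice of $\delta$, $\Theta$ is $G$-nonexpansive. A fixed point has the form $\tau u$ with $\tau=\pi(\tau-\varepsilon^5)$, which holds only for $\tau=0$. This proves the claim.

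We now fix notation. Put $r_n=s_n-\Theta s_n$. In both algorithms $t_n=s_n-2\beta_nr_n$, where $2\beta_n=\max_i\alpha_n^i$ or $2\beta_n=1-\alpha_n^0$. Thus $0\le\beta_n\le\frac12$ and $\liminf\beta_n>0$. If $\beta_n=0$, then $s_{n+1}=s_n$. Otherwise $C_n$ is the part of $C$ in the half-space
$$\langle r_n,s_n-v\rangle\ge\beta_n\|r_n\|^2.\tag{2}$$
Whenever the projection of $s_1$ onto (2) lies in $Q_n$, it equals $s_{n+1}$.

Let $\gamma=\langle g,s_1\rangle$ and $\rho_n=\prod_{i<n}(1-\beta_i)$. Let $\Omega_j$ be the event
$$\|s_1\|\le j,\qquad \tfrac1j\le\langle f,s_1\rangle\le\delta-\tfrac1j,\qquad\gamma\ge\tfrac1j,\qquad\beta_n\ge\tfrac1j\ \text{ for all }n\ge j .$$
These events increase to the whole sample space. Fix $j$ with $\mathbb P(\Omega_j)>1-\eta/2$. All estimates below hold for small $\varepsilon$, uniformly on $\Omega_j$. We write $A\asymp B$ if $A/B$ lies between two positive constants.

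Put
$$q=\langle f,s_1\rangle u,\qquad\ell=\|s_1-q\|,\qquad a=(s_1-q)/\ell .$$
Then $\langle f,a\rangle=0$ and $c:=\langle u,a\rangle=\langle g,a\rangle=\gamma/\ell>0$. Since $\langle f,u\rangle=1$, we can write $u=ca-dh$, where $h\perp a$ is a unit vector and $d\ge1/\|f\|$. On $\Omega_j$ we have $\ell,c,d\asymp1$, and $q$ stays in a compact subset of $\operatorname{int}C$.

Write $(x,y)$ for the point $q+xh+ya$, so that $s_1=(0,\ell)$. For $s=(x,y)$ put $\sigma=y+cx/d$. Substituting $h=(ca-u)/d$ gives $s-\langle f,s\rangle u=\sigma a$ and $\langle g,s\rangle=c\sigma$. If $x=O(\varepsilon^2)$, the truncation $\pi$ is inactive, and therefore
$$s-\Theta s=\sigma a+\psi(c\sigma)(ca-dh).\tag{3}$$

**Claim 2:** *Let $m$ be the first index with $\gamma\rho_m<\varepsilon^3$. Then $s_n=(0,\ell\rho_n)$ for $n\le m$.*

Suppose this holds up to some $n<m$. Then $\psi(c\sigma_n)=\psi(\gamma\rho_n)=0$, so $r_n=\ell\rho_na$. If $\beta_n>0$, the projection of $s_1$ onto (2) is $(0,\ell\rho_{n+1})$. This point lies on the segment $[q,s_1]$ and belongs to $Q_n$. The case $\beta_n=0$ is immediate, and the claim follows.

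Since $\beta_n\le\frac12$, for small $\varepsilon$ we have $m>j$ and $\gamma\rho_m\ge\varepsilon^3/2$. Thus $y_m=\ell\rho_m\asymp\varepsilon^3$, and
$$Q_m=\{v\in C:\langle a,v-q\rangle\le y_m\}.$$

**Claim 3:** *If no term $\gamma\rho_n$ lies in $W_\varepsilon=(\varepsilon^3-\varepsilon^5,\varepsilon^3)$, the algorithm fails.*

We follow three more steps.

*Step $m$.* Here $\psi(c\sigma_m)=\varepsilon^5$. By (3), $r_m=b(a-\kappa h)$, where $b=y_m+c\varepsilon^5$ and $\kappa=d\varepsilon^5/b\asymp\varepsilon^2$. The projection of $s_1$ onto (2) is
$$(\tau\kappa,\ \ell-\tau),\qquad\tau=\beta_mb+\frac{\ell-y_m}{1+\kappa^2}.$$
Its second coordinate is $(1-\beta_m)y_m+O(\varepsilon^4)$, which lies in $(0,y_m)$. The point is within $O(\varepsilon^2)$ of $q$, so it belongs to $C$ and hence to $Q_m$. It is therefore $s_{m+1}$, and
$$x_{m+1}\asymp\varepsilon^2,\qquad y_{m+1}\asymp\varepsilon^3,\qquad\sigma_{m+1}\asymp\varepsilon^2 .$$

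*Step $m+1$.* Now $c\sigma_{m+1}>\varepsilon^3$, so $r_{m+1}=\sigma_{m+1}a$. The projection of $s_1$ onto (2) is $v=(0,-b')$, where
$$b'=\beta_{m+1}\sigma_{m+1}-y_{m+1}\asymp\varepsilon^2 .$$
This point lies in $Q_m$, and
$$\langle s_1-s_{m+1},s_{m+1}-v\rangle=(\ell-y_{m+1})\beta_{m+1}\sigma_{m+1}-x_{m+1}^2>0 .$$
Hence $s_{m+2}=(0,-b')$.

*Step $m+2$.* By (3),
$$r_{m+2}=-(b'-c\varepsilon^5)a-d\varepsilon^5h .$$
Every $v\in Q_{m+2}$ satisfies $\langle a,s_{m+2}-v\rangle\ge0$. So every $v\in C_{m+2}\cap Q_{m+2}$ satisfies
$$\varepsilon^4\asymp\beta_{m+2}\|r_{m+2}\|^2\le\langle r_{m+2},s_{m+2}-v\rangle\le d\varepsilon^5\|s_{m+2}-v\| .$$
If $s_{m+3}$ exists, its norm is therefore at least a constant times $1/\varepsilon$.

If the algorithm did not fail, Lemma 1 and Claim 1 would give $0\in Q_{m+3}$. Then (1) would give $\|s_{m+3}\|\le\|s_1\|\le j$, a contradiction for small $\varepsilon$.

**Claim 4:** *For a suitable small $\varepsilon$, the part of $\Omega_j$ on which some $\gamma\rho_n$ lies in $W_\varepsilon$ has probability less than $\eta/2$.*

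Fix an integer $J>2j/\eta$. For small $\theta>0$, the interval $[\theta,2\theta]$ contains $J$ disjoint intervals $W_\varepsilon$, since their lengths are $O(\theta^{5/3})$. On $\Omega_j$, the terms $\gamma\rho_n$ in $[\theta,2\theta]$ have $n>j$. There are at most $j$ of them, because $(1-1/j)^j<1/2$. The $J$ corresponding probabilities thus have sum at most $j$, and one of them is less than $\eta/2$.

Claims 3 and 4 and the choice of $j$ prove the theorem. □

**Remark 1.** Suppose that $s_1$ dominates $0$ in Claim 3. Each of $s_1,\dots,s_{m+1}$ is a convex combination of $s_1$ and a point $\tau u$ with $0\le\tau<\delta$, so it also dominates $0$. The next iterate is within $O(\varepsilon^2)$ of the dominating point $q$. Thus a single, arbitrarily small violation of (C4), occurring arbitrarily late, can cause failure.

Taking a uniformly distributed starting point gives the following statement.

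**Corollary 1.** *Let $H$ be finite-dimensional, and let $G$ be the order graph of a closed convex generating cone with $K^*\not\subseteq K$. Fix either algorithm, admissible parameters and $\eta>0$. There is a $G$-nonexpansive mapping with unique fixed point $0$ for which the algorithm fails from all starting points in $K\cap\{\|s\|\le1\}$ outside a set of relative volume less than $\eta$.*

Theorem 1 does not apply when $K^*\subseteq K$. In that case we use two auxiliary mappings to steer the algorithm to a point that a third mapping moves away from the solution. The next lemma shows that the solution is then removed from $Q_n$.

**Lemma 3.** *Let $Q-q$ be a closed convex cone, let $s=P_Q(s_1)$, and let $t\in H$ satisfy*
$$M:=\|t-q\|^2-\|s-q\|^2>0 .$$
*If $Q'=\{v\in Q:\|t-v\|\le\|s-v\|\}$ is nonempty and $s'=P_{Q'}(s_1)$, then*
$$\langle s_1-s',s'-q\rangle\le-M/4 .$$

**Proof.** The function $\varphi(v)=\|t-v\|^2-\|s-v\|^2$ is affine, with $\varphi(q)=M$ and $\varphi(s)=D:=\|t-s\|^2>0$. For small $\tau>0$ put
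$$v=s'+\tau\big(M(s-s')+D(s'-q)\big).$$
Then $v-q$ is a nonnegative combination of $s'-q$ and $s-q$, and $\varphi(v)=(1+\tau(D-M))\varphi(s')\le0$. Hence $v\in Q'$, and the variational inequality for $s'$ gives
$$D\langle s_1-s',s'-q\rangle\le-M\langle s_1-s',s-s'\rangle .$$
Since $s=P_Q(s_1)$ and $s'\in Q'$, we have $\langle s_1-s',s-s'\rangle\ge\|s-s'\|^2\ge D/4$. □

**Theorem 2.** *Let $C=H$ and assume (K). For either algorithm, the following are equivalent.*

*(a) Every $G$-nonexpansive mapping of $H$ is nonexpansive.*

*(b) For every finite family satisfying (C1) and (C2), all admissible parameters and every $s_1$, the algorithm is well defined and $s_n\to P_F(s_1)$.*

*(c) The algorithm does not fail whenever $N=3$, the parameters lie in $(0,1)$ and have period $3$ in $n$, and (C1)–(C3) and (C4′) hold.*

*In particular, (C4) can be replaced by (C4′) in Theorem 1 or Theorem 2 of [1] if and only if (a) holds.*

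**Proof.** The implication (a) ⇒ (b) is the classical argument. Nonexpansiveness gives $F\subseteq C_n$, and induction gives $F\subseteq Q_n$. By (1) the algorithm does not fail. For the limit $w$ in Lemma 1 and any $p\in F$,
$$\|w-p\|^2=\sum_i\omega_i\|\Theta_iw-p\|^2-\sum_i\omega_i\|\Theta_iw-w\|^2\le\|w-p\|^2-\sum_i\omega_i\|\Theta_iw-w\|^2 .$$
Thus $w\in F$, and (1) gives $w=P_F(s_1)$. Clearly (b) ⇒ (c).

Now suppose that (a) is false. Choose a $G$-nonexpansive mapping $T$, points $x,y$ and $L>1$ with
$$\|Tx-Ty\|>L\|x-y\|.\tag{4}$$
By Lemma 2(ii), $x-y\notin K\cup(-K)$, so $\dim H\ge2$. We disprove (c) through four claims.

**Claim 1:** *(c) is false if $\dim H=2$.*

Here $K$ is a sector of angle less than $\pi$, and $x-y=a-b$ with $a,b$ on its two boundary rays. Suppose the angle is at least $\pi/2$. Then the vectors in Lemma 2(ii) satisfy $\langle a',b'\rangle\ge\langle a,b\rangle$, so $\|a'-b'\|\le\|a-b\|$, contrary to (4). Hence the angle is acute and $K^*\not\subseteq K$. Apply Theorem 1 with constant parameters and a fixed dominating point of $U$.

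From now on $\dim H\ge3$. Put $z=(x-y)/\|x-y\|$.

**Claim 2:** *We may assume that there are a finite-dimensional subspace $V\ni z$ with $\dim V\ge3$ and a unit vector $e\in K^*\cap V$ such that $K$ contains a neighborhood of $e$ in $V$ and $0<\langle e,z\rangle<1$.*

Take a three-dimensional subspace $V_0\ni z$ with basis $v_i=a_i-b_i$, where $a_i,b_i\in K$. For $k=\sum_i(a_i+b_i)$ we have $k\pm v_i\in K$. Let $e=P_{K^*}k$. Then $e-k\in K^{**}=K$, so $e\pm v_i\in K$. Thus $K$ contains a neighborhood of $e$ in $V=V_0+\mathbb Re$. Since $z\notin K$, we have $e\ne0$, and we normalize it.

If $\langle e,z\rangle=0$, move $x$ slightly along $e$. This preserves (4), because $T$ is continuous. Interchanging $x$ and $y$ if necessary gives $\langle e,z\rangle>0$. Finally, $z\notin K$ gives $z\ne e$. This proves the claim.

We now define the three mappings. Let $v$ be the unit vector along $Tx-Ty$. By (4), the function $\tau\mapsto\langle v,T(y+\tau z)\rangle-L\tau$ attains its minimum on $[0,\|x-y\|]$ at some $\tau_0<\|x-y\|$. Move the origin to $y+\tau_0z$, and put
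$$\Theta_3s=L^{-1/2}(Ts-T0).$$
This is a convex combination of $T$ and a constant mapping, so it is $G$-nonexpansive. By the choice of $\tau_0$, there is $\rho_0>0$ with
$$\|\Theta_3(\tau z)\|\ge\sqrt L\,\tau\qquad(0\le\tau\le\rho_0).\tag{5}$$

Write $e=cz+dh$, where $c,d>0$ and $h\perp z$ is a unit vector. Choose a unit vector $\nu\in V$ orthogonal to $z$ and $h$. For small $\varepsilon,\theta>0$, the unit vectors
$$u_1=(\cos\varepsilon)e-(\sin\varepsilon)\nu,\qquad u_2=cz+d\big((\cos\theta)h+(\sin\theta)\nu\big)$$
belong to $K$. Fix $\theta$. Given $\varepsilon$, choose $\rho\in(0,\rho_0]$ so that Lemma 2(i) holds with $\delta=\rho$ for $e$, $u_1$ and $u_2$. For $0\le\xi<1/3$ set
$$s_1=\rho e,\qquad\Theta_is=(1-\xi)\,P_{[0,\rho]}(\langle e,s\rangle)\,u_i\quad(i=1,2).$$
These two mappings are $G$-nonexpansive because $e\in K^*$, and $s_1$ dominates $0$.

For $i\in\{1,2,3\}$ with $i\equiv n\pmod3$, put $\alpha_n^i=1-3\xi$. Let all other parameters equal $\xi$, including $\alpha_n^0$ in Algorithm 2.

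**Claim 3:** *For suitable $\varepsilon,\xi>0$, the set $Q_3$ is a cone with an apex $q$ satisfying*
$$\|t_3-q\|^2-\|s_3-q\|^2>4\rho\|q\|.\tag{6}$$

We use the standard fact that the projection onto an intersection of two half-spaces with linearly independent normals depends continuously on the normals and offsets.

First take $\xi=0$, so that $t_n=\Theta_ns_n$ for $n=1,2,3$. Then
$$s_2=\tfrac\rho2(e+u_1),\qquad Q_2=\{v:\langle e-u_1,v\rangle\le0\},\qquad t_2=\langle e,s_2\rangle u_2 .$$
Divide all points by $\rho$ and let $\varepsilon\to0$. The half-spaces $Q_2$ and $C_2$ tend to
$$\{v:\langle\nu,v\rangle\le0\}\qquad\text{and}\qquad\{v:\langle e-u_2,v\rangle\le0\},$$
whose normals are linearly independent. The point $cz$ lies on both boundaries, and
$$e-cz=dh=\frac{(e-u_2)+d(\sin\theta)\nu}{1-\cos\theta}$$
is a positive combination of the normals. So $cz$ is the projection of $e$ onto their intersection, and $s_3/\rho\to cz$.

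It follows that $Q_3$ is the intersection of two half-spaces whose unit normals tend to $\nu$ and $h$, and whose offsets divided by $\rho$ tend to $0$. Let $q$ be the point of least norm on both boundaries. Then $Q_3-q$ is a closed convex cone, and $q/\rho\to0$.

By (5) and the Lipschitz continuity of $\Theta_3$, we have $\|t_3\|/\rho\ge\sqrt L\,c-o(1)$. The left side of (6) is therefore at least $\rho^2((L-1)c^2-o(1))$, while the right side is $\rho^2o(1)$. Hence (6) holds for small $\varepsilon$. Fix such an $\varepsilon$ and its $\rho$.

At $\xi=0$ we have $\Theta_ns_n\ne s_n$ for $n=1,2,3$. Thus the farthest candidate in Algorithm 1 is unique and keeps its index for small $\xi$. In both algorithms, $s_2$, $s_3$, $t_3$ and $q$ depend continuously on $\xi$ at $0$. So (6) persists for small $\xi>0$.

**Claim 4:** *For these data the algorithm fails.*

By Lemma 2(ii), each $\Theta_i$ is a strict contraction for $\|\cdot\|_K$, and it fixes $0$. Thus $0$ is the only fixed point of any convex combination of the $\Theta_i$. In particular, (C1)–(C3) and (C4′) hold.

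If the algorithm did not fail, Lemma 1 would give $0\in Q_4$. Then $\langle s_1-s_4,s_4\rangle\ge0$ and $\|s_1-s_4\|\le\rho$, so
$$\langle s_1-s_4,s_4-q\rangle\ge-\rho\|q\| .$$
Lemma 3 and (6) give the opposite strict inequality. Hence (c) is false. □

In the plane, Theorem 1 and Claim 1 above give an answer that does not depend on the parameters.

**Corollary 2.** *Let $C=H=\mathbb R^2$ and assume (K). Fix $N\geq1$, either algorithm and any admissible parameters. The algorithm converges to $P_F(s_1)$ for all data satisfying (C1)–(C3) and (C4′) if and only if $K$ is not a sector of angle less than $\pi/2$.*

## 3. Numerical Examples

The examples in this section are verified by hand. In the first, the mappings are linear and there is no exceptional set of dominating starting points other than the solution.

**Example 1.** Fix $\alpha\in(0,1)$, and put $\beta=\alpha/2$ and $\epsilon=\beta/100$. Write $[x,y]$ for the point $(x,\epsilon y)$ of the Euclidean plane. Let $G$ be the order graph of $K=\{[x,y]:|y|\le x\}$, and define
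$$\Theta_1[x,y]=(0.6x+0.3y)[1,1],\qquad\Theta_2[x,y]=(0.6x-0.3y)[1,-1].$$
Both mappings send $K$ into $K$, and $\|\Theta_ik\|\le0.91\|k\|$ for $k\in K$. They are therefore strict contractions for $\|\cdot\|_K$, and (C1)–(C3) hold with $F=\{0\}$. From every $s_1\in K$, the S-iteration satisfies $\|s_{n+1}\|\le0.91\|s_n\|$.

*In contrast, Algorithm 1 with $\alpha_n^i=\alpha$ fails from every $s_1\in K\setminus\{0\}$.*

To prove this, note that the two residuals $s-\Theta_is$ at $s=[x,y]\ne0$ are
$$[0.4x-0.3y,\ 0.7y-0.6x]\qquad\text{and}\qquad[0.4x+0.3y,\ 0.7y+0.6x].$$
The longer one has the form
$$\pm w[1,k],\qquad w=0.4|x|+0.3|y|,\qquad\tfrac32\le|k|\le\tfrac73,\tag{7}$$
and its sign is positive if $x>0$.

By homogeneity, let $s_1=[1,y_1]$ with $|y_1|\le1$. Suppose that the algorithm does not fail. By Lemma 1, $0\in Q_n$ for all $n$, so
$$\|s_{n+1}-s_n\|\le\|s_{n+1}-s_1\|\le\|s_1\|\le2 .$$
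We show by induction that
$$s_n=s_1-\tau_n[1,k_n],\qquad\tfrac32\le|k_n|\le\tfrac73,\qquad\tau_{n+1}\ge\tau_n+\beta/8,$$
starting from $\tau_1=0$ and $k_1=2$. This will contradict $\tau_n\le\|s_n-s_1\|\le2$.

At $s_n$ we have $x_n=1-\tau_n$ and $|y_n|\ge\frac32\tau_n-1$. Hence, in (7),
$$w\ge\tfrac4{15}\big(\tfrac32|x_n|+|y_n|\big)\ge\tfrac2{15}.$$

Suppose that the sign in (7) is negative. Then $n\ge2$, and $s_{n+1}\in C_n\cap Q_n$ gives
$$\langle[1,k],s_n-s_{n+1}\rangle\le-\beta w,\qquad\langle[1,k_n],s_n-s_{n+1}\rangle\ge0 .$$
Subtracting yields $2\beta/15\le2\epsilon|k-k_n|<\beta/10$, which is impossible.

So the sign is positive. For slopes $k,k'$ in the range (7),
$$\frac{1+\epsilon^2kk'}{1+\epsilon^2k^2}\ge1-11\epsilon^2 .$$
The projection of $s_1$ onto $C_n$ is $v=s_1-\tau[1,k]$, where
$$\tau=\beta w+\tau_n\frac{1+\epsilon^2kk_n}{1+\epsilon^2k^2}\ge\tau_n+\frac{2\beta}{15}-22\epsilon^2\ge\tau_n+\frac\beta8 .$$
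For $j\le n$,
$$\langle s_1-s_j,s_j-v\rangle\ge\tau_j(1+\epsilon^2k_j^2)\Big(\big(\tau_n+\tfrac\beta8\big)(1-11\epsilon^2)-\tau_j\Big)\ge0,$$
because $\tau_j\le\tau_n\le2$ and $33\epsilon^2\le\beta/8$. Thus $v\in Q_n$ and $s_{n+1}=v$, which completes the induction.

**Example 2.** Both alternatives of Theorem 2 occur among cones with $K^*\subseteq K$. Consider order graphs on $\mathbb R^3$.

For the nonnegative orthant, let $a$ and $b$ in Lemma 2(ii) be the positive and negative parts of $x-y$. Then $\|a'-b'\|^2\le\|a\|^2+\|b\|^2=\|x-y\|^2$. So (a) holds, and (C4) can be deleted.

For the larger cone $K=\{x:x_1\ge0,\ x_2\ge0\}$, the mapping $Tx=(0,0,x_1-x_2)$ is $G$-nonexpansive and has norm $\sqrt2$. Theorem 1 does not apply, but Theorem 2 shows that both algorithms can fail from a dominating starting point.

## 4. Conclusions

For graphs on a whole Hilbert space with a convex edge set and a closed generating edge cone, the domination hypothesis of [1] can be restricted to the starting point exactly when every $G$-nonexpansive mapping is nonexpansive. In that case it can be dropped entirely. When the edge cone does not contain its dual, failure occurs with a single mapping and for every admissible parameter sequence fixed in advance.

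When $K^*\subseteq K$ and $\dim H\ge3$, our counterexamples use three mappings and periodic parameters of our own choice. We have not determined which of these graphs allow failure for a single mapping or for a prescribed constant parameter.
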